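# STRICT LOCAL MINIMIZERS OF $l_{1-2}$ LEAST SQUARES PROBLEMS WITH ARBITRARILY COHERENT MATRICES AND PERTURBED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, two algorithms are given that compute strict local minimizers of the $l_{1-2}$ regularized least squares problem with no incoherence, restricted isometry, or rank condition. The matrix is never perturbed. Costs are counted in real arithmetic, in terms of a number $P$ that bounds the dimensions, the size of the data, and the reciprocals of the column norms and regularization parameters. The first algorithm is deterministic. It changes the observation vector by at most $\tau$ and returns an exact strict local minimizer of the changed problem, in time polynomial in $P$ and $1/\tau$. The second solves the given problem, provided that its $m$ observations carry independent Gaussian noise with a common standard deviation in $[1/P,P]$. With probability at least $1-1/P$ and in $P^{O(\log 2m)}$ operations, it finds the exact support and signs of a strict local minimizer, together with a point from which Newton's method converges to it quadratically. The supports found are stable under explicitly bounded changes of the observations. For $l_1$-minimization, in contrast, we give a matrix for which the support is exponentially unstable on an entire box of observations.

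**Key words.** sparse optimization, $l_{1-2}$-minimization, highly coherent matrix, homotopy method, backward error, smoothed analysis

**AMS subject classifications.** 90C26, 90C60, 65K05

## 1. Introduction.

This paper is concerned with computing local minimizers of the sparse least squares problem

$$\min_{x\in\mathbb R^n}\Big\{f_b(x):=\frac12\|Ax-b\|^2+\lambda(\|x\|_1-\alpha\|x\|)\Big\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has nonzero columns $A_j$, $\lambda>0$, $0<\alpha\le1$, and $\|\cdot\|$ is the Euclidean or spectral norm. We call a point $x\ne0$ with support $S$ a *$\theta$-regular solution*, $\theta>0$, if

$$A_j^T(Ax-b)-\lambda\alpha\frac{x_j}{\|x\|}+\lambda\,\mathrm{sign}(x_j)=0,\quad |x_j|\ge\theta,\qquad j\in S,\tag{1.2}$$

$$|A_j^T(Ax-b)|\le\lambda-\theta,\qquad j\notin S,\tag{1.3}$$

$$A_S^TA_S-\frac{\lambda\alpha}{\|x\|}\Big(I-\frac{x_Sx_S^T}{\|x\|^2}\Big)\succeq\theta I.\tag{1.4}$$

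These are the Karush–Kuhn–Tucker (KKT) conditions, with margin $\theta$ in the complementarity and in the second-order sufficient condition. A $\theta$-regular solution is therefore a strict local minimizer.

For $\alpha=0$, (1.1) would be the LASSO [19], whose recovery theory relies on conditions such as the restricted isometry property [4]. The $l_{1-2}$ regularizer was developed by Esser, Lou, and Xin [6] and Yin et al. [22] for highly coherent matrices, where these conditions fail. Methods for (1.1) include the difference of convex functions algorithm [22], proximal splitting [14], and the block coordinate method of Wang, Wei, Yu, and Xu [20], whose subproblems are solved by $l_1$-homotopy [2]. In [20], a point that satisfies the KKT conditions to tolerance $\tau$ is reached in $O(\tau^{-2})$ iterations. That paper also identifies two obstacles to accurate computation, namely, ill-conditioned working sets and weak complementarity.

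An approximate KKT point need not be close to a local minimizer, and it need not have the support of one. Stronger guarantees for nonconvex regularizers usually assume restricted strong convexity or a restricted eigenvalue condition [10, 13], which excludes the coherent case. Without such assumptions, the known results are largely negative. Global $l_{1-2}$-minimization is NP-hard [16]. For nonconvex quadratic programs, approximate KKT points can be found in time polynomial in $1/\tau$ [21], but finding an exact one is CLS-complete [8], and approaching a local minimizer is NP-hard [1].

It is natural to ask whether a small perturbation removes the difficulty. Degeneracy disappears under generic perturbation of a nonlinear program [18], although this fact gives no algorithm. Smoothed analysis [17] gives running time bounds for discrete problems [3], for combinatorial local search [7, 9], for the LASSO path with a perturbed matrix [12], and for convex or gradient dominated problems [5]. In (1.1), however, the matrix is fixed by the application and only $b$ is noisy. A change of $b$ has no effect on differences of $f_b$ along the null space of $A$, and it does not separate nearly equal columns. When $m\ll n$, most directions are not perturbed at all.

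We show that perturbing $b$ is nevertheless enough. Throughout, $P$ is a known integer with

$$P\ge\max\Big\{2,\ m,\ n,\ \|A\|,\ \max_j\|A_j\|^{-1},\ \lambda,\ \lambda^{-1},\ \alpha^{-1}\Big\}.\tag{1.5}$$

No angle between columns and no small singular value enters $P$, so columns may even coincide. We count real arithmetic operations, square roots, comparisons, and random draws.

Our first method is backward stable. For $\|b\|\le P$ and $0<\tau\le1$, it computes $b'$ with $\|b'-b\|\le\tau$ and an exact strict local minimizer of $f_{b'}$, in time polynomial in $P$ and $1/\tau$. In the usual range $\lambda\le\|A^Tb\|_\infty$, it takes $P^{O(1)}\tau^{-3}$ iterations, and the solution is $P^{-O(1)}\tau$-regular (Theorem 3.1).

Our second method is not allowed to change $b$. It assumes that $b\sim\mathcal N(\bar b,\sigma^2I)$, where $\bar b$ is arbitrary and unknown, $\|\bar b\|\le P$, and $1/P\le\sigma\le P$. The method tracks a solution along a random walk that ends at $b$. With probability at least $1-1/P$ and in $P^{O(\log 2m)}$ operations, it either certifies that $0$ is optimal or identifies a $P^{-O(\log 2m)}$-regular solution. After that, $O(\log\log(1/\tau))$ Newton steps give accuracy $\tau$ (Theorem 4.4). This bound is quasi-polynomial, whereas enumerating supports costs $n^{O(m)}$.

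Both results come from the concave term in (1.1). A direction that $A$ nearly annihilates, and that a change of $b$ therefore cannot influence, is a direction of negative curvature. Descent removes such directions from the support. This is a quantitative form of the observation in [22] that the active columns at a local minimizer are linearly independent.

Section 2 establishes this self-conditioning property. Sections 3 and 4 present and analyze the two methods. Section 5 shows that stable supports need not exist when $\alpha=0$.

## 2. Nonnegative formulation and self-conditioning.

Let $G=[A,-A]$ and $N=2n$, so that $\|G\|^2\le2P^2$. For $y\in\mathbb R^N_+$, define

$$V_b(y)=\frac12\|Gy\|^2-b^TGy+p(y),\qquad p(y)=\lambda(\mathbf 1^Ty-\alpha\|y\|)\ge0.$$

If $y=(x_+,x_-)$ consists of the positive and negative parts of $x$, then $V_b(y)=f_b(x)-\frac12\|b\|^2$. With $\hat y=y/\|y\|$, the gradient and the Hessian of $V_b$ are

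$$g(y,b)=\lambda\mathbf 1-\lambda\alpha\hat y-G^T(b-Gy),\qquad H(y)=G^TG-\frac{\lambda\alpha}{\|y\|}(I-\hat y\hat y^T).\tag{2.1}$$

We call $y\neq0$ with support $S$ $\theta$-regular at $b$ if $g_S=0$ and

$$y_j\ge\theta\ \ (j\in S),\qquad g_j\ge\theta\ \ (j\notin S),\qquad H_{SS}\succeq\theta I.\tag{2.2}$$

Since $g_j+g_{j+n}\ge(2-\sqrt2)\lambda>0$, such a support never contains both $j$ and $j+n$. Hence $x_j=y_j-y_{j+n}$ defines a $\theta$-regular solution of (1.1), and it suffices to work with $y$.

The origin is easy to treat. Let

$$\beta(b)=\max_jG_j^Tb-\lambda(1-\alpha).$$

We have $V_b(y)\ge-\beta(b)\mathbf 1^Ty$, so $0$ is the unique global minimizer if $\beta(b)<0$. If $\beta(b)>0$ and $j$ attains the maximum, then

$$y^0(b):=\frac{\beta(b)}{\|G_j\|^2}e_j\quad\text{satisfies}\quad V_b(y^0(b))\le-\frac{\beta(b)^2}{2P^2}.\tag{2.3}$$

All iterates will lie in

$$X=\Big\{y\ge0:\ \frac12\|Gy\|^2-P^{12}\|Gy\|+p(y)\le-P^{-28}\Big\}.$$

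This set contains every $y\ge0$ such that $V_b(y)\le-P^{-28}$ for some $\|b\|\le P^{12}$.

We write $O_P(z)$ for a quantity of norm at most $P^cz$, where $c$ denotes an absolute constant that may change from line to line. Both algorithms use a small parameter $\varrho=P^{-C_0}$. The absolute integer $C_0$ is fixed last, and no exponent $c$ depends on it. Thus each term $O_P(\varrho)$ can be made smaller than any of the finitely many fixed powers of $1/P$ that occur below.

LEMMA 2.1. *For $y\in X$, the numbers $\|y\|$, $\|Gy\|$, and their reciprocals are $O_P(1)$. Moreover, there is $\kappa=P^{-c}$ such that*

$$2G^TG-H(y)\succeq\kappa I.\tag{2.4}$$

*Proof.* The definition of $X$ gives $P^{-40}\le\|Gy\|\le2P^{12}$ and $p(y)\le P^{24}$. This also bounds $\|y\|$ from below. Let $y_j$ be the largest entry and $t$ the sum of the others. Then $\|y\|^2\le y_j^2+y_jt\le(y_j+t/2)^2$, so $p(y)\ge\lambda t/2$. Also $\|G_j\|y_j\le\|Gy\|+Pt$. Hence $\|y\|=O_P(1)$.

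Write a unit vector as $d=a\hat y+w$ with $w\perp\hat y$. Since $|a|\,\|G\hat y\|\le\|Gd\|+\|G\|\,\|w\|$, we have $1\le|a|+\|w\|=O_P(\|Gd\|+\|w\|)$. Now (2.4) follows from

$$d^T(2G^TG-H)d=\|Gd\|^2+\lambda\alpha\|w\|^2/\|y\|.\qquad\square$$

In particular, the second and third derivatives of $V_b$, which do not depend on $b$, are $O_P(1)$ wherever $\|y\|\ge\frac14\min_{z\in X}\|z\|$. All Taylor expansions below take place in this region.

For $y\in X$ and $0<\delta\le\varrho$, let $S_\delta(y)=\{j:y_j\ge\delta\}$. Let $v(y)$ be a unit vector supported on $S=S_\delta(y)$ with $v^THv\le\lambda_{\min}(H_{SS})+\delta$. Bisection with Cholesky factorizations computes one in $P^{O(1)}\log(1/\delta)$ operations.

LEMMA 2.2. *If neither of the points $y\pm\delta v(y)$ lowers $V_b$ by $\delta^3$ or more, then $S=S_\delta(y)$ satisfies*

$$H_{SS}\succeq-O_P(\delta)I,\qquad G_S^TG_S\succeq\frac\kappa4I.$$

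*Proof.* Adding the two Taylor expansions gives $\delta^2v^THv+O_P(\delta^3)>-2\delta^3$. This proves the first inequality. The second follows from it and (2.4). $\square$

LEMMA 2.3. *Let $0<\theta\le1$ and $\|y\|\ge\frac12\min_{z\in X}\|z\|$. Suppose that $y\ge0$ has support $S$ and satisfies (2.2) and $\|g_S\|\le P^{-c}\theta^2$, with $c$ sufficiently large. Then there is a $(\theta/2)$-regular point $y^*$ with support $S$. The error of Newton's method for $g_S=0$, started at $y$, is at most $2^{-2^k}$ after $k$ steps.*

*Proof.* Let $\Gamma=O_P(1)$, $\Gamma\ge1$, be so large that $g$ and $H$ are $\Gamma$-Lipschitz on the ball of radius $\theta/(2\Gamma)$ about $y$ in $\mathbb R^S$. On this ball, (2.2) holds with $\theta/2$. For large $c$, strong convexity gives an interior minimizer $y^*$ at distance $\epsilon_0\le2\|g_S\|/\theta\le\theta/(4\Gamma)$ from $y$. The Newton errors satisfy $\epsilon_{k+1}\le(\Gamma/\theta)\epsilon_k^2$. Hence the iterates stay in the ball and obey the stated bound. $\square$

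Lemma 2.3 also shows that the $\theta$-regular solutions found below persist, with the same support and signs, when $b$ changes by at most $P^{-c}\theta^2$.

## 3. Descent-correction method.

Given a point $y$, we try to make it an exact solution by changing its residual $r=b-Gy$. This imposes $N$ conditions on $m$ unknowns, so it may be impossible. We will see that a certificate of impossibility is a descent direction.

In this section, let $\delta=\varrho^2\tau$ and $\theta=\varrho\delta$. Let $S=S_\delta(y)$, and let $\bar y$ be $y$ with the entries outside $S$ set to zero. Define

$$a_j=\begin{cases}\lambda-\lambda\alpha\bar y_j/\|\bar y\|,&j\in S,\\ \lambda-2\theta,&j\notin S,\end{cases}\qquad d_j(q)=\begin{cases}G_j^T(r+q)-a_j,&j\in S,\\ \big(G_j^T(r+q)-a_j\big)_+,&j\notin S.\end{cases}$$

We minimize the convex function $\frac12\|d(q)\|^2$ over $\|q\|\le2P\delta$. Its gradient $Gd(q)$ is $2P^2$-Lipschitz. For a convex function with $L$-Lipschitz gradient on a compact convex set of diameter $\Delta$, the Frank–Wolfe method reaches duality gap $\epsilon$ in $O(L\Delta^2/\epsilon)$ steps [11]. Hence $P^{O(1)}$ steps give a feasible $q$ such that $d=d(q)$ satisfies

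$$q^TGd+2P\delta\|Gd\|\le(\varrho\theta)^2.\tag{3.1}$$

> **Algorithm 1.** Descent-correction method.
>
> **Inputs:** $A,b,\lambda,\alpha,P,\tau$, and any warm start $x^{\rm in}$. **Outputs:** $y',b'$.
>
> 1. Let $y$ be the better of $(x^{\rm in}_+,x^{\rm in}_-)$ and $y^0(b)$ for $V_b$.
> 2. If one of $y\pm\delta v(y)$ lowers $V_b$ by at least $\delta^3$, move to it and repeat step 2.
> 3. Compute $q$ and $d$ satisfying (3.1). If $\|d\|>\varrho\theta$, replace $y$ by $y+\delta d/\|d\|$ and go to step 2.
> 4. Set $r'=r+q-G_S(G_S^TG_S)^{-1}d_S$. Return $y'=(1+\varrho\tau)\bar y$ and $b'=Gy'+r'$.

### 3.1. Convergence analysis.

THEOREM 3.1. *Assume (1.5), $\|b\|\le P$, $0<\tau\le1$, and $\beta(b)\ge P^{-2}$. The last condition holds whenever $\lambda\le\|A^Tb\|_\infty$. Let $x'$ be the point that corresponds to the output $y'$ of Algorithm 1, and let $S'$ be its support. Then we have the following:*

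(i) *The algorithm stops after $P^{O(1)}\tau^{-3}$ iterations, each with $P^{O(1)}\log(2/\tau)$ operations.*

(ii) *$\|b'-b\|\le\tau$ and $f_b(x')\le f_b(x^{\rm in})+\tau$.*

(iii) *$x'$ is an exact $P^{-O(1)}\tau$-regular solution of (1.1) with $b'$ in place of $b$, and $A_{S'}^TA_{S'}\succeq P^{-O(1)}I$.*

*Proof.* By (2.3), the initial point lies in $X$, and so does every feasible point with a smaller value.

Consider a move in step 3, and let $e=d/\|d\|$. The move is feasible because $y_j\ge\delta$ on $S$ and $e_j\ge0$ off $S$. Since $d^T(G^T(r+q)-a)=\|d\|^2>(\varrho\theta)^2$, (3.1) gives

$$e^T(a-G^Tr)\le-2P\delta\|Ge\|\le-\delta\|Ge\|^2.$$

On $S$ we have $g_j=a_j-G_j^Tr+O_P(\delta^2)$, because $\|y\|-\|\bar y\|=O_P(\delta^2)$. Off $S$ we have $g_j\le a_j-G_j^Tr+2\theta$. Thus $g^Te\le-\delta\|Ge\|^2+O_P(\varrho\delta)$. By Taylor's formula and (2.4),

$$V_b(y+\delta e)-V_b(y)\le-\frac{\delta^2}2e^T(2G^TG-H)e+O_P(\varrho\delta^2)\le-\frac{\kappa\delta^2}4\le-\delta^3.$$

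Every move therefore gains at least $\delta^3$. The initial value is negative and $V_b\ge-P^2/2$, so (i) follows.

At termination, Lemma 2.2 gives $G_S^TG_S\succeq(\kappa/4)I$. Hence $r'=r+q+O_P(\varrho\theta)$, and

$$G_S^Tr'=a_S,\qquad G_j^Tr'\le\lambda-2\theta+O_P(\varrho\theta)\le\lambda-\theta\quad(j\notin S).$$

Since $b'-Gy'=r'$ and $\hat y'=\bar y/\|\bar y\|$, this means that $g_S(y',b')=0$ and $g_j(y',b')\ge\theta$ off $S$. Also $y'_j\ge\delta\ge\theta$ on $S$. With $t=\varrho\tau=\delta/\varrho$, formula (2.1) and Lemma 2.2 yield

$$H(y')_{SS}=\frac{H(\bar y)_{SS}+t\,G_S^TG_S}{1+t}\succeq\frac{t\kappa/4-O_P(\varrho t)}{1+t}I\succeq\theta I.$$

This proves (iii). Finally, $y'-y$ and $r'-r$ are $O_P(\varrho\tau)$, and $g=O_P(1)$ between $y$ and $y'$. This proves (ii). $\square$

The remaining values of $\beta(b)$ are also handled in time polynomial in $P$ and $1/\tau$. If $\beta(b)<0$, we return $0$. If $0\le\beta(b)<P^{-2}$, we add $\tau G_j/(2\|G_j\|)$ to $b$, where $j$ maximizes $G_j^Tb$. We then apply the theorem with tolerance $\tau/2$ and with $\max\{P+1,\lceil2/\tau\rceil\}$ in place of $P$.

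## 4. Brownian homotopy method.

Algorithm 1 chooses its own perturbation. When $b$ is given, randomness of $b$ does not directly help, because a descent method sees $b$ and may move to a point that is degenerate for this particular $b$. We therefore reveal $b$ to the descent gradually, along a random walk.

Let $J=\lfloor\log_2m\rfloor+2$ and $\omega=P^{-8}$. Let $\sigma_0=P^{-C_1}$, where the large absolute integer $C_1$ is fixed before $C_0$. In this section we use the scales

$$\eta_i=\varrho^{2i+1},\qquad \xi_i=\varrho^{2i+2}\quad(0\le i\le J),\qquad\eta=\eta_J,\qquad\delta=\xi_J^2,$$

and the parameters

$$K=(\sigma_0/\eta)^2,\qquad R=P^{22}/\sigma_0^2,\qquad\Lambda=R/\omega.$$

Note that $R$ and $\Lambda$ are $O_P(1)$. For $i\ge1$, we have $\xi_i=\varrho\eta_i$, $\xi_{i-1}=\eta_i/\varrho$, and $\xi_{i-1}^2\le\xi_i$.

The *trial points* of $z\in X$ are the nonnegative vectors

$$\Big(z-\frac{g}{2P^2}\Big)_+,\qquad z\pm\delta v(z),\qquad z+\eta d^j\quad(1\le j\le N),\tag{4.1}$$

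where $g$ is the current gradient and

$$d^j=e_j-\frac{G_j^TGz}{\|Gz\|^2}\,z.$$

Since $p$ is concave, the first trial point $z^+$ satisfies

$$V_b(z)-V_b(z^+)\ge P^2\|z-z^+\|^2,\qquad z_j-z_j^+=\min\Big\{z_j,\frac{g_j}{2P^2}\Big\}.\tag{4.2}$$

> **Algorithm 2.** Brownian homotopy method.
>
> **Inputs:** $A,b,\lambda,\alpha,P$. **Output:** $\bar y$.
>
> 1. If $\beta(b)<0$, return $0$.
> 2. Draw $T$ uniformly from $\{K+1,\dots,2K\}$ and independent $w_1,\dots,w_T\sim\mathcal N(0,I_m)$. Set $b_t=b-\eta(w_{t+1}+\dots+w_T)$ for $0\le t\le T$.
> 3. Set $y_0=y^0(b_0)$ and store the pair $(y_0,0)$.
> 4. For $t=1,\dots,T$, do the following.
>    - *Warm start.* Choose the stored pair $(z,s)$ that minimizes $V_{b_t}(z)+\Lambda\eta^2(t-1-s)$. Store $(z,t)$.
>    - *Descent.* While the best trial point of $z$ that lies in $X$ lowers $V_{b_t}$ by at least $\delta^3$, replace $z$ by it and store $(z,t)$.
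>    - Set $y_t=z$.
> 5. Return $y_T$ with all entries below $\delta$ set to zero.

Ties are broken by a fixed rule. The algorithm reports failure if $\beta(b_0)\le0$, if $y_0\notin X$, or if it makes more than $P^{30}\delta^{-3}$ descent steps. We call the second entry of a stored pair its *stamp*.

The warm start has two purposes. Keeping old points prevents the fitted vector $Gy_t$ from drifting. The penalty on their age prevents frequent jumps between distant points that have almost the same fit.

### 4.1. The forward model.

Suppose that $b\sim\mathcal N(\bar b,\sigma^2I)$, with $\|\bar b\|\le P$ and $1/P\le\sigma\le P$. In the *forward model*, we instead draw $b_0\sim\mathcal N(\bar b,\sigma^2I)$ independently of $T$ and the $w_t$. We then set $b_t=b_{t-1}+\eta w_t$ and define $b=b_T$.

Given $T$ and the $w_t$, the two laws of $b_0$ are Gaussians whose means differ by $\eta\sum_{t\le T}w_t$. Hence the two joint laws have total variation distance at most $\sqrt{2m}\,\sigma_0/\sigma\le\omega$. It suffices to study the forward model. For the analysis, we let the loop run to $t=3K$ with no limit on the number of steps. This process is independent of $T$, and its state at time $t$ depends only on $b_0,\dots,b_t$.

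By Markov's inequality and the bound on the density of each $G_j^Tb_0$, we have

$$\|b_0\|\le P^{11},\qquad|\beta(b_0)|\ge P^{-12}\tag{4.3}$$

except with probability $2\omega$. For large $C_1$, Doob's inequality gives

$$\max_{t\le3K}\|b_t-b_0\|\le P^{-14}\tag{4.4}$$

except with probability $\omega$. On these events, $\beta(b)$ and $\beta(b_0)$ have the same sign. If the sign is negative, the output $0$ is correct. From now on, we fix $b_0$ satisfying (4.3) with $\beta(b_0)>0$. Then $V_{b_0}(y_0)\le-P^{-27}$ by (2.3).

Define the gain at time $t$ by $D_t=V_{b_t}(y_{t-1})-V_{b_t}(y_t)\ge0$. Since $V_b$ is affine in $b$,

$$V_{b_t}(y_t)=V_{b_0}(y_0)+M_t-\sum_{k\le t}D_k,\qquad M_t=-\eta\sum_{k\le t}w_k^TGy_{k-1}.\tag{4.5}$$

Here $M_t$ is a martingale with $\mathbb EM_{3K}^2\le12P^{24}\sigma_0^2$. As $V_b\ge-\frac12\|b\|^2$, taking expectations gives

$$\mathbb E\sum_{t\le3K}D_t\le P^{22}=RK\eta^2.\tag{4.6}$$

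In particular, the limit on the number of descent steps is exceeded with probability at most $\omega$.

Let $\mathcal E$ be the event that (4.4) holds and $\max_t|M_t|\le P^{-28}$. For large $C_1$, its probability is at least $1-2\omega$. On $\mathcal E$, every point with stamp $t$ has $V_{b_t}\le-P^{-28}$ by (4.5). Hence every improving trial point lies in $X$, and the restriction to $X$ has no effect.

### 4.2. Convergence analysis.

We write $y=y_T$ and $g=g(y,b)$, and we use the subscript $j$ for their entries. Given $\gamma>0$, we call a nonempty index set $I$ *independent* if

$$\|aG\hat y+G_Iw\|\ge\gamma\,(a^2+\|w\|^2)^{1/2}\quad\text{for all }a\in\mathbb R,\ w\in\mathbb R^I.\tag{4.7}$$

The first lemma finds independent sets among the weakly complementary indices.

LEMMA 4.1. *There is $\gamma=P^{-c}$ such that the following hold on $\mathcal E$:*

(i) *$\min\{y_j,g_j/(2P^2)\}=O_P(\delta^{3/2})$ for all $j$. In particular, $g_j=O_P(\delta^{3/2})$ on $S_\delta(y)$.*

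(ii) *Every nonempty subset of $\{j:\delta\le y_j\le\xi_1\}$ is independent.*

(iii) *If $y_j\le\xi_J$ and $g_j\le\xi_J$, then $\{j\}$ is independent.*

*Proof.* No trial point of $y$ gains $\delta^3$. Thus (4.2) gives (i), and Lemma 2.2 applies.

For a set $I$ as in (ii), we have $\|\hat y_I\|\le\frac12$. Hence $\|a\hat y+w\|^2\ge\frac12(a^2+\|w\|^2)$ for $w$ supported on $I$. The part of $a\hat y+w$ outside $S_\delta(y)$ is $O_P(\delta|a|)$. Now (4.7) follows from Lemma 2.2.

For (iii), note that $g^Ty=O_P(\delta^{3/2})$ by (i). Therefore $d=d^j$ satisfies $g^Td\le2\varrho\eta$. Since $y+\eta d$ gains less than $\delta^3$, Taylor's formula gives $d^THd\ge-O_P(\varrho)$. Also $\|d\|^2\ge1-\hat y_j^2\ge\frac12$, so (2.4) gives $\|Gd\|^2\ge\kappa/8$. The number $\|Gd\|$ is the distance from $G_j$ to the line through $G\hat y$. Thus the two singular values of $[G\hat y,G_j]$ have product $\|G\hat y\|\,\|Gd\|\ge P^{-c}$, and each is $O_P(1)$. This proves (iii). $\square$

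The next lemma bounds the movement of the whole iterate, including its component in the null space of $G$. Let $\ell_i=(\eta_i/\eta)^2$, which is an integer between $1$ and $K$ for $1\le i\le J$.

LEMMA 4.2. *Let $1\le i\le J$ and $s=T-\ell_i$. On $\mathcal E$, outside an event of probability at most $4\omega$,*

$$\|y_T-y_s\|\le\xi_{i-1}/3,\qquad\|b_T-b_s\|\le\xi_{i-1}/3.\tag{4.8}$$

*Proof.* Put $h=\eta_i$, $U=T+\ell_i$, and $u=y_s$. Let $\mathcal Z$ be the set of points stored with stamps in $[s,T]$. Each time $t$ lies in $[s,U]$ for at most $3\ell_i$ values of $T$. Hence (4.6) gives

$$\mathbb E\sum_{t=s}^UD_t\le3Rh^2.\tag{4.9}$$

By the inequalities of Markov and Doob, except with probability $2\omega$,

$$\sum_{t=s}^TD_t=O_P(h^2),\qquad\max_{s\le t\le T}\|b_t-b_s\|=O_P(h).\tag{4.10}$$

*Step 1: the fitted vectors stay close.* The warm start and the descent ensure that every stored pair $(z,t)$ satisfies

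$$V_{b_{t'}}(y_{t'})\le V_{b_{t'}}(z)+\Lambda\eta^2(t'-t)\qquad(t'\ge t).\tag{4.11}$$

Let $Y=V_{b_U}(u)-V_{b_U}(y_U)$. Then $Y\ge-2\Lambda h^2$ by (4.11), and $\mathbb EY\le3Rh^2$ by (4.5) and (4.9).

Let $h'=9(2R+\Lambda)h/\omega$, and let $\mathcal A$ be the event that some $z\in\mathcal Z$ has $\|G(z-u)\|>h'$. On $\mathcal A$, let $(z,t)$ be the first such pair with stamp in $[s,T]$. We have

$$V_{b_t}(z)\le V_{b_t}(y_t)+D_t\le V_{b_t}(u)+\Lambda h^2+D_t.$$

Applying (4.11) to $(z,t)$ at time $U$, we obtain

$$Y+3\Lambda h^2+\sum_{k=s}^TD_k\ge(b_U-b_t)^TG(z-u).$$

The left side is nonnegative whether or not $\mathcal A$ occurs. Given $T$, the time $t$ is a stopping time. Conditionally on the past at that time, the right side is a centered Gaussian with standard deviation at least $hh'$, so its positive part has mean at least $hh'/3$. Therefore

$$\Pr(\mathcal A)\,hh'/3\le(6R+3\Lambda)h^2,$$

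that is, $\Pr(\mathcal A)\le\omega$. Note that $h'=O_P(h)$.

*Step 2: the points of $\mathcal Z$ are connected.* A warm start at time $t$ from stamp $s'$ is said to skip the times $s'+1,\dots,t-1$. It was preferred to the pair $(y_{t-1},t-1)$, so the number of times it skips is at most $D_t/(\Lambda\eta^2)$. By (4.6), the expected number of skipped times is at most $RK/\Lambda=\omega K$. Hence $s$ is skipped with probability at most $\omega$. If it is not skipped, every warm start after time $s$ uses a stamp at least $s$. Any two points of $\mathcal Z$ are then joined within $\mathcal Z$ by descent steps, traversed in either direction.

*Step 3: connected points with close fits are close.* Assume $\mathcal E$ and exclude the four exceptional events above. At a point $z\in\mathcal Z$ with stamp $t$, no trial point gains more than $\max\{D_t,\delta^3\}=O_P(h^2)$. By (4.1) and (4.2), every descent step within $\mathcal Z$ has length $O_P(h)$. Moreover, for each $j$, either $z_j=O_P(h)$ or $g_j(z,b_t)=O_P(h)$.

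Define $\pi_j=(\lambda-G_j^T(b_s-Gu))/(\lambda\alpha)$. By (2.1), (4.10), and Step 1,

$$g_j(z,b_t)=\lambda\alpha(\pi_j-\hat z_j)+O_P(h).$$

Thus there is $h''=O_P(h)$ such that every descent step changes $\hat z$ by at most $h''$, and

$$\hat z_j\in[0,h'']\cup[\pi_j-h'',\pi_j+h'']\qquad\text{for all }z\in\mathcal Z.$$

If $\pi_j>3h''$, no step passes from one interval to the other. If $\pi_j\le3h''$, all values lie in $[0,4h'']$. By Step 2, $|\hat y_j-\hat u_j|\le4h''$ in both cases. Finally, $\|y\|=\|Gy\|/\|G\hat y\|$, so Step 1 and Lemma 2.1 give $\|y\|-\|u\|=O_P(h)$. Hence $y-u=O_P(h)$. Since $\xi_{i-1}=h/\varrho$, (4.8) follows. $\square$

We now count the small active entries. Let

$$k_i=\#\{j:\delta\le y_j\le\xi_i\}.$$

The next proof compares a number of independent conditions with a number of possible supports. A comparison of this kind also underlies the analysis of local search for maximum cut by Etscheid and Röglin [7].

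LEMMA 4.3. *Let $1\le i\le J$, and suppose that $\mathcal E$ and (4.8) hold. Outside an event of probability at most $\omega$, every independent set $I\subset\{j:y_j\le\xi_i,\ |g_j|\le\xi_i\}$ satisfies $2|I|\le k_{i-1}$.*

*Proof.* Condition on $T$ and on the past up to $s=T-\ell_i$. Then $u=y_s$ is fixed and $b\sim\mathcal N(b_s,\eta_i^2I_m)$. Put $\xi=\xi_i$ and $\zeta=\xi_{i-1}$, and recall that $\zeta^2\le\xi$.

Fix disjoint sets $S$ and $I$ such that (4.7) holds with $\hat u$ and $\gamma/2$ in place of $\hat y$ and $\gamma$. Let $\mathcal B(S,I)$ be the set of all $\tilde b$ with $\|\tilde b-b_s\|\le\zeta$ for which some $z\ge0$ satisfies

$$\|z-u\|\le\zeta,\qquad z_j\le\xi\ \ (j\notin S),\qquad|g_j(z,\tilde b)|\le\xi\ \ (j\in S\cup I).$$

We claim that $\mathcal B(S,I)$ lies within $O_P(\xi)$ of an affine subspace of codimension at least $|I|$.

Take two such pairs $(z,\tilde b)$, let $r=\tilde b-Gz$, and let $\Delta$ denote differences between the two. All differences are $O_P(\zeta)$. Off $S$, we have $\Delta\hat z=O_P(\xi)$ and $\hat u=O_P(\zeta)$. By (2.1),

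$$G_S^T\Delta r=-\lambda\alpha\,\Delta\hat z_S+O_P(\xi),\qquad G_I^T\Delta r=O_P(\xi).\tag{4.12}$$

Since $\hat u^T\hat z=1-\frac12\|\hat z-\hat u\|^2$, we have $\hat u^T\Delta\hat z=O_P(\zeta^2)$. Multiplying the first equation by $\hat u_S^T$ therefore gives $(G\hat u)^T\Delta r=O_P(\xi)$. It follows that $\Delta r$ is within $O_P(\xi)$ of the orthogonal complement $\mathcal L$ of the columns of $[G\hat u,G_I]$. This complement has dimension $m-|I|-1$.

Next, $z=\|u\|\hat z+(\|z\|-\|u\|)\hat u+O_P(\zeta^2)$. Thus $\Delta z=\|u\|\Delta\hat z+a\hat u+O_P(\xi)$ for a scalar $a$. Using (4.12) again,

$$\Delta\tilde b=\Delta r+G\Delta z=Q\,\Delta r+aG\hat u+O_P(\xi),\qquad Q=I_m-\frac{\|u\|}{\lambda\alpha}G_SG_S^T.$$

Here $Q=O_P(1)$, and the subspace $Q\mathcal L+\mathbb R\,G\hat u$ has dimension at most $m-|I|$. This proves the claim. Projecting onto $|I|$ orthonormal directions normal to this subspace gives

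$$\Pr\big(b\in\mathcal B(S,I)\big)\le(P^c\xi/\eta_i)^{|I|}=(P^c\varrho)^{|I|}.\tag{4.13}$$

Now suppose that a set $I$ violates the lemma, and let $S=\{j:y_j>\xi\}$. By (4.8) and Lemma 4.1(i), the pair $(S,I)$ is of the above type and $b\in\mathcal B(S,I)$. Moreover, $S=S_0\cup Z$, where $S_0=\{j:u_j>2\zeta/3\}$ is fixed by the conditioning, and $\xi<y_j\le\zeta$ on $Z$. Thus $|Z|\le k_{i-1}<2|I|$. There are at most $(N+1)^{3k}$ such pairs $(Z,I)$ with $|I|=k$. By (4.13), the total probability is at most

$$\sum_{k\ge1}\big((N+1)^3P^c\varrho\big)^k\le\omega.\qquad\square$$

THEOREM 4.4. *Assume (1.5), and let $b\sim\mathcal N(\bar b,\sigma^2I_m)$ with $\|\bar b\|\le P$ and $1/P\le\sigma\le P$. Algorithm 2 uses $P^{O(\log2m)}$ operations. With probability at least $1-1/P$ over $b$ and the draws of the algorithm, one of the following holds:*

(i) *The output is $0$, and $0$ is the unique global minimizer of (1.1).*

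(ii) *The point $\bar x$ that corresponds to the output has the same support and signs as a $P^{-O(\log2m)}$-regular solution $x^*$ of (1.1). Newton's method for the equations in (1.2), started at $\bar x$, is within $2^{-2^k}$ of $x^*$ after $k$ steps. The active columns have smallest singular value at least $P^{-O(1)}$.*

*Proof.* The algorithm has at most $2K$ rounds and stores at most $2K+1+P^{30}\delta^{-3}$ pairs. Both numbers are $P^{O(J)}$, which gives the cost.

We work in the forward model with $\beta(b_0)>0$. Assume $\mathcal E$ and the conclusions of Lemmas 4.2 and 4.3 for all $i$. Let $S=S_\delta(y)$.

*Complementarity.* By Lemma 2.2, $G_S^TG_S\succeq(\kappa/4)I$, so $k_0\le|S|\le m$. Lemmas 4.1(i), 4.1(ii), and 4.3 give $k_i\le k_{i-1}/2$. Since $2^{J-1}>m$, we obtain $k_{J-1}=0$. By Lemma 4.1(i), all $g_j\ge-\xi_J$. Hence Lemma 4.1(iii) and Lemma 4.3 with $i=J$ show that no index has both $y_j\le\xi_J$ and $g_j\le\xi_J$. Using Lemma 4.1(i) once more,

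$$y_j>\xi_{J-1},\ \ g_j=O_P(\delta^{3/2})\quad(j\in S);\qquad g_j>\xi_J,\ \ y_j=O_P(\delta^{3/2})\quad(j\notin S).\tag{4.14}$$

*Curvature.* Condition on $T$ and on the past up to $T-1$. Put $u=y_{T-1}$, $\zeta=\xi_{J-1}=\eta/\varrho$, and $S_0=\{j:u_j>2\zeta/3\}$. Let $\nu$ be the smallest eigenvalue of $H(u)_{S_0S_0}$, and let $v$ be a corresponding unit eigenvector, extended by zeros. All of these are fixed by the conditioning. By (4.14) and (4.8) with $i=J$, we have $S=S_0$, and so $\|Gv\|^2\ge\kappa/4$.

Suppose that $\lambda_{\min}(H(y)_{SS})\le\varrho^2$. Lemma 2.2 and $H(y)-H(u)=O_P(\zeta)$ then give $\nu=O_P(\varrho^2)$. We expand

$$v^Tg=v^Tg(u,b_{T-1})+\nu\,v^T(y-u)+v_S^TH(u)_{SS^c}(y-u)_{S^c}-\eta(Gv)^Tw_T+O_P(\zeta^2).$$

By (4.14), both $v^Tg$ and $y_{S^c}$ are $O_P(\delta^{3/2})$. The numbers $\delta^{3/2}$, $\varrho^2\zeta$, and $\zeta^2$ are all at most $\varrho\eta$. Hence $(Gv)^Tw_T$ lies within $O_P(\varrho)$ of a number fixed by the conditioning. When $\|Gv\|^2\ge\kappa/4$, this has probability $O_P(\varrho)\le\omega$. Outside this event, $H(y)_{SS}\succeq\varrho^2I$.

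*Conclusion.* By (4.14), $\bar y-y=O_P(\xi_J^3)$. Thus $\bar y$ satisfies (2.2) with $\theta=\xi_J/2$, and $g_S(\bar y,b)=O_P(\xi_J^3)$. Lemma 2.3 gives (ii).

The exceptional events of section 4.1, including the change of model, have total probability at most $6\omega$. Lemmas 4.2 and 4.3 contribute $5J\omega$, and the curvature step contributes $\omega$. The sum is $(5J+7)P^{-8}\le1/P$. $\square$

## 5. Comparison with $l_1$-minimization.

By Theorem 3.1 and Lemma 2.3, every $b$ covered by that theorem is within $\tau$ of a ball of radius $P^{-O(1)}\tau^2$ on which (1.1) has a strict local minimizer with constant support. We show that this fails for $\alpha=0$. Exponentially long LASSO paths are known from Mairal and Yu [15]. In the example below, the instability holds throughout a box of fixed width, so small perturbations of $b$ do not remove it.

Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$, let $e_{k+1}=0$, and let $c_i=4^{-k-i}$. Let $A$ have the columns

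$$e_0\qquad\text{and}\qquad A_i^\pm=(1-c_i)e_0\pm e_i-\tfrac32e_{i+1},\quad1\le i\le k.$$

All column norms lie in $[1,3]$.

PROPOSITION 5.1. *Let $\alpha=0$ and $\lambda=1$. For every $b$ with $b_0\ge2k+2$ and $|b_i+1|\le0.1$, $1\le i\le k$, problem (1.1) has a unique solution. If two such vectors differ only in the entry $b_1$, by at least $3(2/3)^{k-1}$, then their solutions have different supports.*

*Proof.* Minimize $\sum_{i=1}^k\big(\frac12r_i^2+c_i(x_i^++x_i^-)\big)$ over $x_i^\pm\ge0$, where $x_0^\pm=0$ and

$$r_i=b_i-(x_i^+-x_i^-)+\tfrac32(x_{i-1}^++x_{i-1}^-).$$

With $r_{k+1}=0$, the optimality conditions are $\pm r_i\le c_i+\frac32r_{i+1}$, with equality if $x_i^\pm>0$. Backward induction gives $|r_i|\le1.6c_i\le0.1$ and $c_i+\frac32r_{i+1}>0$. Thus at most one of the two conditions is tight. Hence $t_i=x_i^+-x_i^-$ satisfies

$$t_i=\tfrac32|t_{i-1}|+b_i-r_i,\qquad t_0=0,\tag{5.1}$$

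and $|t_i|\le1.2$ by induction.

Give $A_i^\pm$ the coefficient $x_i^\pm$, and give $e_0$ the positive coefficient $b_0-1-\sum_i(1-c_i)|t_i|$. The residual is then $r=(1,r_1,\dots,r_k)$. Its inner product with every column lies in $(0,1]$ and equals $1$ on the support. We have therefore found a LASSO solution. All solutions have this residual, so they are nonnegative and use at most one column from each pair. Uniqueness follows from (5.1).

Suppose that $b$ and $b'$ differ only in $b_1$ and give the same support. Then the absolute values in (5.1) can be resolved with the same signs for both vectors. Subtracting the two recursions gives

$$(3/2)^{k-1}|b_1-b_1'|\le|t_k-t_k'|+\sum_{i=1}^k(3/2)^{k-i}|r_i-r_i'|\le2.4+0.24<3.\qquad\square$$

In particular, a homotopy that moves $b_1$ across $[-1.1,-0.9]$ meets at least $(3/2)^{k-1}/15$ supports.

## 6. Conclusion.

We have shown that strict local minimizers of the $l_{1-2}$ problem can be computed for arbitrarily coherent matrices once the observations alone are perturbed. Under the scaling (1.5), the cost is polynomial in $P$ and $1/\tau$ when the algorithm may choose a perturbation of size $\tau$. It is quasi-polynomial, with high probability of success, when the perturbation is Gaussian noise of level at least $1/P$ that is already present in the data. In both cases the active columns are well conditioned and the complementarity has an explicit margin. These properties come from the concave term, and Proposition 5.1 shows that the resulting stability can fail for the convex model.

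The results concern local minimizers and do not assert global optimality or recovery of a true signal. The exponents are large, and no claim is made about practical speed. We have not obtained a polynomial bound in the setting of Theorem 4.4.
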